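# Sharp Limits on Entropy Recovery from Collision Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collision probabilities $C_2,\ldots,C_r$ of a distribution on $m>r$ symbols do not determine its Shannon entropy. We find how much entropy they leave undetermined. Let $D(m,r)$ be the largest entropy difference between two distributions that share these moments. We show that $D(m,r)\sim\Phi((m-r)/r^3)$ as $m-r\to\infty$, uniformly in $r$, for a single function $\Phi$ given by a variational formula. We also determine the order of $D(m,r)$ for all $m>r$ and its exact value for $m=r+1$. It follows that the number of moments needed for a fixed accuracy grows like $m^{1/3}$, with an identified leading constant. Finally, we find the exact error exponent of polynomial extrapolation from integer-order Rényi entropies. This extrapolation diverges for almost every distribution whose largest probability is below $1/2$.

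## 1. Introduction

Integer-order Rényi entropies are often available when Shannon entropy is not. For a distribution $P=(p_1,\ldots,p_m)$, they are functions of the collision probabilities $C_k(P)=\sum_ip_i^k$, which can be measured by counting coincidences. Gates [1] recently studied what finitely many of these moments reveal about $H(P)$. That paper bounds the error of polynomial extrapolation by a derivative of the Rényi entropy path. It also proves that $C_2,\ldots,C_r$ fail to determine $H(P)$ whenever $m\ge r+1$. The first result does not say whether the error tends to zero, and the second does not say how large the failure is.

Several related results are known. Harremoës and Topsøe [2] found the exact range of $H$ given $C_2$. Życzkowski [3] studied bounds from $C_2$ and $C_3$, and Harremoës [4] described joint ranges of Rényi entropies parametrically. Pairs of vectors with matching power sums appear in the lower bounds of Acharya et al. [5]. Minimax entropy estimation rests on polynomial approximation of $x\log x$ and on the dual moment-matching problem [6,7]. That approximation recovers $H$ from $r$ moments with error $O(m/r^2)$, so $O(\sqrt m)$ moments suffice for a fixed accuracy.

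Here we ask the extremal question: *how far apart can two entropies be when the collision moments agree through order $r$?* Write $D(m,r)$ for the answer, and put $\tau=(m-r)/r^3$.

There are four results. First, we evaluate $D(r+1,r)$ exactly. Second, we prove that $D(m,r)$ has order $\log(1+\tau)$ for all $m>r\ge2$, and that it equals $\log\tau-2\log\log\tau+O(1)$ for large $\tau$. Third, and as the main result, we obtain the sharp asymptotic formula
$$
D(m,r)=(1+o(1))\,\Phi(\tau)\qquad\text{as }m-r\to\infty,\text{ uniformly in }r.
$$
In particular, $D(m,r)\sim4\beta(m-r)/r^3$ when $1\ll m-r\ll r^3$, where $\beta\approx0.227$ is the best-approximation constant of $x\log x$. Fourth, we replace the interpolation bound of [1] by an exact error exponent.

Section 2 sets up the problem and a linear relaxation. Section 3 proves the estimates behind the upper bounds, and Section 4 connects the relaxation to finite alphabets. Section 5 contains the three theorems on $D(m,r)$. Section 6 treats Rényi extrapolation, and Section 7 discusses what remains open.

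## 2. Preliminaries

Logarithms are natural, and $\phi(x)=-x\log x$. Through Section 5 we assume $m>r\ge2$ and write $d=m-r$ and $\tau=d/r^3$. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change between occurrences. The Chebyshev polynomials of the first and second kinds are $T_n$ and $U_n$.

### 2.1. The Entropy Gap

Call two distributions $P,Q$ on $m$ symbols *matched* if $C_k(P)=C_k(Q)$ for $k=2,\ldots,r$. Zero probabilities are allowed. Define
$$
D(m,r)=\max\{H(P)-H(Q):P,Q\text{ matched}\}.
$$
This is nondecreasing in $m$ and nonincreasing in $r$. The non-identifiability theorem of [1] states that $D(m,r)>0$.

The best approximation to $H$ from given moments is the midpoint of the compatible entropy values. Hence $D(m,r)/2$ is the least worst-case error attainable by any function of $C_2,\ldots,C_r$.

### 2.2. Tail Counts

For finite lists $A,B$ of nonnegative numbers, and for nonnegative random variables $X,Y$, put
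$$
F_{A,B}(x)=\#\{i:A_i>x\}-\#\{i:B_i>x\},\qquad f_{X,Y}(x)=\Pr(X>x)-\Pr(Y>x).
$$
A bounded measurable function $F$ on $(0,\infty)$ with bounded support is *$r$-balanced* if $\int x^kF(x)\,dx=0$ for $0\le k<r$. Thus $F_{A,B}$ is $r$-balanced exactly when the first $r$ power sums of $A$ and $B$ agree. For such functions define
$$
\mathcal H(F)=-\int_0^\infty F(x)\log x\,dx,\qquad L_F(t)=\int_0^\infty\frac{F(x)}{x+t}\,dx .
$$
For matched distributions, $\mathcal H(F_{P,Q})=H(P)-H(Q)$. For bounded variables with equal means, $\mathcal H(f_{X,Y})=\mathbb E\phi(X)-\mathbb E\phi(Y)$. Since $\int F=0$, we have
$$
\mathcal H(F)=\int_0^\infty L_F(t)\,dt,\qquad \mathcal H(F(h\,\cdot))=\mathcal H(F)/h\quad(h>0). \tag{1}
$$
The first identity follows from $\int_0^TL_F=\mathcal H(F)+\int F(x)\log(1+x/T)\,dx$. Integral representations of this kind were used by Fannes [8].

We say that $F$ *alternates* on $x_1<\cdots<x_k$ if its values there are nonzero and alternate in sign.

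**Lemma 1 (Cost of sign changes).** *Let $P,Q$ be matched and $F=F_{P,Q}\not\equiv0$. Then $|F|\le d$, and there is $a\in(0,1]$ with the following properties.*

1. *$F=\operatorname{sgn}F+F_{A,B}$, where $A$ and $B$ each have at most $d-1$ entries and their combined sum is at most $2(1-a)$.*
2. *Some $2r+1$ entries, drawn from $P$ and $Q$ together, have sum $2a$.*
3. *If $0\le k\le r$ and $F$ alternates on $x_1<\cdots<x_{k+1}$, then $x_1+\cdots+x_k+x_{k+1}/2\le a$.*

*Proof.* Regard $F$ as a function on $\mathbb R$. It vanishes outside $[0,1)$. Each unit of downward jump accounts for an entry of $P$, and each unit of upward jump for an entry of $Q$.

Because $F$ is integer-valued, neither $\operatorname{sgn}F$ nor $F-\operatorname{sgn}F$ jumps in the direction opposite to $F$. These functions therefore equal $F_{A_0,B_0}$ and $F_{A,B}$, for disjoint sublists $A_0,A$ of $P$ and $B_0,B$ of $Q$ with $|A_0|=|B_0|$ and $|A|=|B|$.

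A nonzero $r$-balanced step function changes sign at least $r$ times. Hence $\operatorname{sgn}F$ has total variation at least $2r+2$. This gives $|A_0|\ge r+1$, so $|A|\le d-1$ and $|F|\le d$.

Let $2a$ be the sum of the $2r+1$ largest entries of $A_0$ and $B_0$ together. The first two properties follow. For the third, each interval $(x_j,x_{j+1}]$ contains at least two entries of $A_0$ and $B_0$, and $(x_{k+1},\infty)$ contains at least one. ∎

### 2.3. The Relaxed Moment Problem

For $n\ge2$ and $v\in[0,\infty]$, let
$$
\Psi_n(v)=\max\bigl\{\mathbb E\phi(X)-\mathbb E\phi(Y):\ X,Y\in[0,4n^2],\ \ \mathbb EX^k=\mathbb EY^k\ (1\le k\le n),\ \ \mathbb EX\le v\bigr\}.
$$
This is a linear moment-matching problem of the type used in [6,7]. Let $E_n$ be the error of best uniform approximation of $\phi$ on $[0,1]$ by polynomials of degree at most $n$. Hahn–Banach duality and rescaling give $\Psi_n(\infty)=8n^2E_n$. The limit
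$$
\beta=\lim_{n\to\infty}n^2E_n
$$
goes back to Ibragimov; see [7], where $2\beta\approx0.453$ is reported. No proof below uses this numerical value.

The next construction combines Lagrange weights, as in [9], with the change of measure in [6].

**Lemma 2 (Small means).** *For $r\ge2$ and $0<v\le e^{-2}$,*
$$
\Psi_r(v)\ge v\bigl(\log(1/v)-\log\log(1/v)-C\bigr).
$$

*Proof.* Put $n=r-1$, $\epsilon=1/\log(1/v)$ and $y=v+\epsilon$. Let $x_j=v+4n^2\sin^2(j\pi/2n)$ for $0\le j\le n$. Then $4j^2\le x_j-v\le\pi^2j^2$ and $x_j\le4r^2$.

Let $w_j$ be the $j$th Lagrange basis polynomial for these nodes, evaluated at $y$. Since $x_0<y<x_1$, we have $0<w_0\le1$. The barycentric weights of these Chebyshev nodes are $(-1)^j$, halved at the two ends. Therefore
$$
|w_j|\le\frac{2\epsilon}{x_j-y}\le\frac{\epsilon}{j^2}\quad(j\ge1),\qquad Z:=\sum_jw_j^+=1+\sum_jw_j^-\in[1,1+2\epsilon].
$$
Give $X$ mass $vw_j^+/(Zx_j)$ at $x_j$. Give $Y$ mass $vw_j^-/(Zx_j)$ at $x_j$ and mass $v/(Zy)$ at $y$. All these points are at least $v$, so each total is at most one. Put the remaining mass at zero.

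Both means equal $v$, and Lagrange interpolation matches the moments through order $n+1=r$. Moreover,
$$
\mathbb E\phi(X)-\mathbb E\phi(Y)=\frac vZ\Bigl(\log\frac yv-\sum_{j\ge1}w_j\log\frac{x_j}v\Bigr)\ge\frac vZ\Bigl(\log\frac\epsilon v-C\Bigr),
$$
because $0\le\log(x_j/v)\le\log(11j^2)+1/\epsilon$. Division by $Z$ lowers the last bracket by at most $2$. ∎

## 3. Decay Estimates for Matched Moments

Lemma 1 limits the sum of the points at which a tail count alternates. We now turn this restriction into rapid decay of $L_F$.

### 3.1. A Chebyshev Comparison

The classical Chebyshev inequality fixes an interval. The following version fixes the sum of the zeros instead. Related extremal properties of the interval appear in [10].

**Lemma 3 (Growth from the sum of the zeros).** *Let $\Pi$ be a real polynomial of degree $n\ge2$ with $\Pi(x_j)=(-1)^j$ at points $0\le x_0<\cdots<x_n$. If its zeros have sum $s$, then*
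$$
\Pi(-t)\ge T_n(1+nt/s)\qquad(t>0).
$$

*Proof.* For $0<\theta<\pi$, the intermediate value theorem gives $\Pi(-z)-\cos\theta=\kappa\prod_j(z+\xi_j(\theta))$, where $\kappa>0$ and $\xi_j(\theta)\in(x_{j-1},x_j)$. Using principal logarithms, define on $\mathbb C\setminus(-\infty,0]$
$$
G(z)=\frac1{n\pi}\int_0^\pi\Bigl(\log(2\kappa)+\sum_{j=1}^n\log(z+\xi_j(\theta))\Bigr)d\theta .
$$
Recall that
$$
\frac1\pi\int_0^\pi\log|2(w-\cos\theta)|\,d\theta=\log\bigl|w+\sqrt{w^2-1}\bigr|,
$$
with the branch that makes the right side nonnegative. Thus $\operatorname{Re}G\ge0$. For $t>0$ we have $\Pi(-t)\ge\Pi(x_0)=1$, so $\cosh(nG(t))=\Pi(-t)$.

In the upper half-plane, $0<\operatorname{Im}G<\pi$. Hence $K=\cosh G-1$ has nonnegative imaginary part there. Since $K$ is analytic and real on $(0,\infty)$, its Nevanlinna representation has a positive measure $\rho$ supported on $(-\infty,0]$. It follows that $K''(t)=2\int(\xi-t)^{-3}d\rho(\xi)\le0$ for $t>0$.

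Put $b=(2\kappa)^{1/n}/2$. Expansion at infinity gives
$$
K(t)=b(t+s/n)-1+O(1/t).
$$
The concave function $K(t)-bt$ has a finite limit at infinity, so it is nondecreasing. Its limit at zero is nonnegative. Therefore $0\le K(t)-bt\le bs/n-1$, which gives $K(t)\ge bt\ge nt/s$. Finally, $\Pi(-t)=T_n(1+K(t))$. ∎

### 3.2. Decay and Continuity

For $r\ge2$, call an $r$-balanced function *$r$-admissible* if at least one of the following holds:

- It vanishes on $(4r^2,\infty)$.
- Whenever it alternates on $x_1<\cdots<x_{r+1}$, we have $x_1+\cdots+x_r\le2r^3$.

The first condition covers the relaxed problem. The second covers matched distributions after rescaling. For $t>1$, put
$$
\Theta_r(t)=T_r\Bigl(1+\frac{t-1}{2r^2+1}\Bigr)-1.
$$
The Taylor coefficients of $T_r$ at $1$ are nonnegative, and $T_r''(1)=r^2(r^2-1)/3$. Together with $T_r(\cosh u)=\cosh ru$, this gives
$$
\Theta_r(t)\ge\frac{(t-1)^2}{41},\qquad\lim_{r\to\infty}\Theta_r(t)=\cosh\sqrt{t-1}-1. \tag{2}
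$$

**Lemma 4 (Decay).** *If $F$ is $r$-admissible and $t>1$, then*
$$
|L_F(t)|\le\frac{2(t-1)}{\Theta_r(t)}\int_0^\infty\frac{|F(x)|\,dx}{(x+1)(x+t)}.
$$
*In particular, $|L_F(t)|\le2\log t/\Theta_r(t)$ if $|F|\le1$.*

*Proof.* Let $\mu$ be a compactly supported signed measure on $[0,\infty)$ that annihilates polynomials of degree below $r$. Suppose that a polynomial $R$ of degree at most $r+1$ satisfies
$$
R(-1)=1,\qquad |R|\le1\text{ on }\operatorname{supp}\mu,\qquad R(-t)\ge1+\Theta_r(t). \tag{3}
$$
Put $S(x)=(1-R(x))/(x+1)$. The polynomial $(S(x)-S(-t))/(x+t)$ has degree below $r$, and $S(-t)\ge\Theta_r(t)/(t-1)$. Hence
$$
\Bigl|\int\frac{d\mu}{x+t}\Bigr|=\frac1{S(-t)}\Bigl|\int\frac{S\,d\mu}{x+t}\Bigr|\le\frac{2(t-1)}{\Theta_r(t)}\int\frac{d|\mu|}{(x+1)(x+t)}. \tag{4}
$$
Under the first admissibility condition, take $d\mu=F\,dx$ and $R(x)=T_r\bigl(1-\frac{x+1}{2r^2+1}\bigr)$.

Under the second, normalize the integral in the statement to equal one. The mean of an integrable vector-valued function lies in the convex hull of its values. Thus there are finitely many points $x_j$ with $F(x_j)\ne0$, and weights $w_j$ with $w_jF(x_j)\ge0$, such that
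$$
\sum_jw_jx_j^k=0\ \ (0\le k<r),\qquad\sum_j\frac{|w_j|}{(x_j+1)(x_j+t)}=1,\qquad\sum_j\frac{w_j}{x_j+t}=L_F(t).
$$
The sign conditions and the first $r+1$ equations define a polytope of weights. The function $|\sum_jw_j/(x_j+t)|$ attains its maximum at a vertex, which has at most $r+1$ nonzero weights. These weights must change sign at least $r$ times. It therefore suffices to prove (4) for a measure on points $x_1<\cdots<x_{r+1}$ at which $F$ alternates.

Let $\Pi$ have degree $r$ and take the values $1,-1,1,\ldots$ at $0,x_1+1,\ldots,x_r+1$. Its zeros have sum at most $2r^3+r$. By Lemma 3,
$$
R(x)=\Pi(x+1)\,\frac{x_{r+1}-x}{x_{r+1}+1}
$$
satisfies (3). ∎

Let $\mathcal A$ be the class of functions with $|f|\le1$ that are $r$-admissible for some $r\ge2$.

**Lemma 5 (Continuity of the entropy gap).** *The functional $\mathcal H$ is bounded on $\mathcal A$. If $f_i\in\mathcal A$ converge almost everywhere, then $\mathcal H(f_i)$ converges to a number that depends only on the limit function.*

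*Proof.* For $T\ge2$, let $k_T(x)=\log(1+T/x)-T/(x+T)$. This function is nonnegative and has integral $T$. By (1), (2) and Lemma 4,
$$
\mathcal H(f)=\int fk_T+TL_f(T)+\int_T^\infty L_f=\int fk_T+O\Bigl(\frac{\log T}T\Bigr),
$$
uniformly on $\mathcal A$. Taking $T=2$ proves boundedness. For the second claim, use dominated convergence with $T$ fixed and then let $T\to\infty$. ∎

## 4. From the Relaxed Problem to Finite Alphabets

### 4.1. Rounding with Exact Moments

A probability vector gives each value an integer multiplicity, whereas the relaxed problem allows arbitrary weights. We round the multiplicities and then repair all $r$ moments using at most $r+1$ further entries. The repair is an instance of Markov's moment problem [11]. What we need in addition is a sharp bound on its total mass.

**Lemma 6 (Rounding).** *For $0\le v<\infty$,*
$$
D(m,r)\ge\frac{(d-1)\Psi_r(v)-C}{(d-1)v+2r^2(r+8)}.
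$$

*Proof.* Let $X,Y$ attain $\Psi_r(v)$. Put $N=d-1$, $\lambda=4r^2$, $M_X(x)=N\Pr(X>x)$ and $M_Y(x)=N\Pr(Y>x)$.

For $\theta\in[0,1)$, the function $\lfloor M_X+\theta\rfloor$ is almost everywhere the tail count of a list of $N$ numbers in $[0,\lambda]$. The sum of that list is at most $Nv+\lambda$. The same holds for $Y$. With braces denoting fractional parts,
$$
Nf_{X,Y}=\lfloor M_X+\theta\rfloor-\lfloor M_Y+\theta\rfloor+\eta,\qquad \eta=\{M_X+\theta\}-\{M_Y+\theta\},\qquad|\eta|<1.
$$
Fix $x$, put $\gamma=\{M_X(x)-M_Y(x)\}$, and let $\theta$ be uniform. Then $\eta(x)$ equals $\gamma$ with probability $1-\gamma$, and $\gamma-1$ otherwise. Hence $\mathbb E(1-|\eta(x)|)^{-1}\le2$. Use the coordinates $y=2x/\lambda-1=\cos u$, and fix $\theta$ so that
$$
\int_0^\pi\frac{du}{1-|\eta|}\le2\pi. \tag{5}
$$

Now minimize $J(\omega)=\int_{-1}^1(|\omega|-\eta\omega)\,dy$ over monic real polynomials of degree $r$ in $y$. A minimizer exists because $J$ dominates the norm $\int(1-|\eta|)|\omega|\,dy$. Differentiation shows that $\operatorname{sgn}\omega-\eta$ annihilates polynomials of degree below $r$. This function has the sign of $\omega$, so $\omega$ has $r$ simple zeros $y_j\in(-1,1)$. Since $\int_{-1}^1|U_r|=2$, we also have
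$$
\int_{-1}^1(1-|\eta|)|\omega|\,dy\le J(2^{-r}U_r)\le2^{2-r}. \tag{6}
$$

Put $\psi(u)=\log|2^{r+1}\omega(\cos u)\sin u|$. By (5), (6) and Cauchy–Schwarz, $\int_0^\pi e^{\psi/2}\,du\le4\sqrt\pi$. The Fourier expansions
$$
\log|2(\cos u-\cos u')|=-2\sum_{k\ge1}\frac{\cos ku\cos ku'}k,\qquad\log|2\sin u|=-\sum_{k\ge1}\frac{\cos2ku}k
$$
give $\int_0^\pi\psi\,du=0$ and $\int_0^\pi\psi\cos u\,du=-\pi\sum_jy_j$. Since $\psi^+\le e^{\psi/2}$,
$$
\Bigl|\sum_jy_j\Bigr|\le\frac2\pi\int_0^\pi\psi^+\,du\le\frac8{\sqrt\pi}<5.
$$
In the coordinate $x$, the zeros of $\omega$ therefore have sum at most $\lambda(r+5)/2$.

On $(0,\lambda)$, the function $\operatorname{sgn}\omega$ is almost everywhere a difference of two tail counts. Each zero is entered twice, alternately in the two lists, and the alternation ends with a single entry $\lambda$. Each list receives at most $r+1$ entries. Define
$$
F=\lfloor M_X+\theta\rfloor-\lfloor M_Y+\theta\rfloor+\operatorname{sgn}\omega=Nf_{X,Y}+(\operatorname{sgn}\omega-\eta)
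$$
on $(0,\lambda)$, and $F=0$ beyond $\lambda$. Then $F$ is $r$-balanced. After padding with zeros, it equals $F_{A,B}$ almost everywhere, for lists of length $N+r+1=m$. The two lists have a common sum $S>0$, and averaging their sums gives
$$
S\le Nv+\lambda+\lambda(r+5)/2+\lambda/2=Nv+2r^2(r+8).
$$
The function $(\operatorname{sgn}\omega-\eta)/2$, extended by zero, belongs to $\mathcal A$. Hence $\mathcal H(F)\ge N\Psi_r(v)-C$ by Lemma 5. The distributions $A/S$ and $B/S$ are matched, and their entropy difference is $\mathcal H(F)/S$. This proves the lemma when its numerator is positive. Otherwise the bound is trivial. ∎

### 4.2. The High-Order Limit

The next lemma gives the converse: at high orders, admissible functions cannot outperform the relaxed problem.

**Lemma 7 (Limit of the relaxed problem).** *The limit $\Psi(v)=\lim_n\Psi_n(v)$ exists for every $v\in[0,\infty]$, and $\Psi(v)\uparrow\Psi(\infty)=8\beta$ as $v\to\infty$.*

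*Moreover, let $f_i$ be $r_i$-admissible, with $r_i\to\infty$ and $|f_i|\le1$. Suppose that nonnegative random variables $X_i,Y_i$ satisfy*
$$
\|f_i-f_{X_i,Y_i}\|_\infty\to0,\qquad\limsup_i\tfrac12\mathbb E(X_i+Y_i)\le v.
$$
*Then $\limsup_i\mathcal H(f_i)\le\Psi(v)$.*

*Proof.* We show that every such sequence satisfies
$$
\limsup_i\mathcal H(f_i)\le\sup_{w\le v,\ w<\infty}\ \liminf_n\Psi_n(w). \tag{7}
$$
Applied to maximizers for $\Psi_n(v)$, this proves existence of the limit and continuity at infinity. The last assertion then follows from (7).

Pass to a subsequence along which $\mathcal H(f_i)$ tends to its upper limit $\Lambda$, and $X_i,Y_i$ converge in law on $[0,\infty]$ to $X,Y$. Then $\frac12\mathbb E(X+Y)\le v$, and $f_i\to f_{X,Y}$ almost everywhere. Define the bounded continuous function
$$
\chi(s)=\mathbb E[\cos(s\sqrt X);X<\infty]-\mathbb E[\cos(s\sqrt Y);Y<\infty].
$$

We first show that $\chi=0$ on $[0,1]$. Put $g(s)=(1-e^{-s})\chi(s)/s$. Dominated convergence and the identity $\int_0^\infty e^{-ys}\cos(s\sqrt x)\,ds=y/(x+y^2)$ give
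$$
L_{f_i}((y+1)^2)-L_{f_i}(y^2)\longrightarrow\int_{y^2}^{(y+1)^2}\mathbb E\Bigl[\frac1{X+t}-\frac1{Y+t}\Bigr]dt=2\int_0^\infty e^{-ys}g(s)\,ds.
$$
By Lemma 4 and (2), the right side is $O(e^{-by})$ as $y\to\infty$, for every $b\in(0,1)$. The function $z\mapsto\int_0^be^{z(b-s)}g(s)\,ds$ is therefore bounded on the positive axis. It is entire of exponential type and bounded on the closed left half-plane. The Phragmén–Lindelöf principle in the two remaining quadrants makes it bounded everywhere. It tends to zero on the negative axis, so it vanishes identically. Thus $g=0$ on $(0,b)$, and $\chi=0$ on $[0,1]$ by continuity.

In particular, $\chi(0)=0$ says that $X$ and $Y$ have equal mass at infinity. Move this mass to zero. This changes neither $\chi$ nor $f_{X,Y}$, and does not increase the means.

For $0<\epsilon<1$, let
$$
W_\epsilon(x)=\int_{-1}^1(1-|s|)\cos(\epsilon s\sqrt x)\,ds=\frac{2(1-\cos(\epsilon\sqrt x))}{\epsilon^2x}\in[0,1].
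$$
Given $X$, let $X^{\epsilon,n}$ equal
$$
2n^2\Bigl(1-\cos\frac{(1-\epsilon)\sqrt X}n\Bigr)
$$
with probability $W_\epsilon(X)$, and zero otherwise. Define $Y^{\epsilon,n}$ in the same way. Both variables lie in $[0,4n^2]$.

For $1\le k\le n$, the difference of their $k$th moments is an integral of $\chi(s)$ over frequencies $|s|\le(1-\epsilon)k/n+\epsilon\le1$. It therefore vanishes. Since $X^{\epsilon,n}\le X$, $Y^{\epsilon,n}\le Y$ and $xW_\epsilon(x)\le4/\epsilon^2$, their common mean is at most $w=\min(v,4/\epsilon^2)$. Thus the pair is feasible for $\Psi_n(w)$.

As $\epsilon\to0$ and $n\to\infty$ in any manner, these variables converge in probability to $X$ and $Y$. Their tail differences belong to $\mathcal A$ and converge almost everywhere to $f_{X,Y}$. By Lemma 5, their entropy gaps converge to $\Lambda$. This proves (7). ∎

## 5. Sharp Non-Identifiability from Finite Collision Moments

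### 5.1. The Smallest Ambiguous Alphabet

When $m=r+1$, the Chebyshev comparison solves the problem exactly.

**Theorem 1 (Exact gap with one missing moment).** *For every $m\ge3$,*
$$
D(m,m-1)=\frac4m\sum_{k=1,3,5,\ldots}\frac1{k(k^2m^2-1)}.
$$
*The maximum is attained by*
$$
p_j=\frac1m\Bigl(1-\cos\frac{(2j+1)\pi}m\Bigr),\qquad q_j=\frac1m\Bigl(1-\cos\frac{2j\pi}m\Bigr),\qquad0\le j<m.
$$

*Proof.* Let $P,Q$ be matched with $F=F_{P,Q}\not\equiv0$. By Newton's identities, $\prod_i(p_i-x)$ and $\prod_i(q_i-x)$ differ by a nonzero constant. After multiplication by a positive number, they are $\Pi+1$ and $\Pi-1$ in some order. The zeros of $\Pi$ have sum one.

The function $F$ alternates on $m$ points and vanishes outside $[0,1)$. It therefore has $m+1$ jumps in alternating directions, at which $\Pi$ alternates between $1$ and $-1$. All zeros of $\Pi$ lie to the right of the first of these points, so the first value is $1$. Lemma 3 now gives
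$$
|L_F(t)|=\Bigl|\sum_i\log\frac{p_i+t}{q_i+t}\Bigr|=\log\frac{\Pi(-t)+1}{\Pi(-t)-1}\le\log\frac{T_m(1+mt)+1}{T_m(1+mt)-1}.
$$
The stated distributions are the roots of $T_m(1-mx)\pm1$. They are matched, and for them $L_F(t)$ equals the right side.

Substitute $1+mt=\cosh u$. The right side becomes $4\sum_{k\text{ odd}}e^{-kmu}/k$. The formula follows from (1) and $\int_0^\infty e^{-kmu}\sinh u\,du=1/(k^2m^2-1)$. ∎

Thus $D(m,m-1)\sim7\zeta(3)/(2m^3)$. For $m=3$, the extremal distributions are $(\frac23,\frac16,\frac16)$ and $(\frac12,\frac12,0)$. The illustrative pair in [1] is therefore the worst possible pair on three symbols.

### 5.2. Bounds for All Alphabet Sizes

Let $P,Q$ attain $D(m,r)$, put $F=F_{P,Q}$, and take $a$ from Lemma 1. Define
$$
h=\frac a{2r^3},\qquad f(x)=\frac{F(hx)}d .
$$
By Lemma 1, $f$ is $r$-admissible and $|f|\le1$. By (1),
$$
D(m,r)=\frac{\tau a}2\,\mathcal H(f). \tag{8}
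$$

**Theorem 2 (Uniform size of the gap).** *For all $m>r\ge2$,*
$$
c\log(1+\tau)\le D(m,r)\le C\log(1+\tau).
$$
*If $\tau\ge3$, then*
$$
|D(m,r)-\log\tau+2\log\log\tau|\le C. \tag{9}
$$

*Proof.* Write $D=D(m,r)$. Equation (8) and Lemma 5 give $D\le C\tau$.

Suppose that $\tau$ is at most a fixed absolute constant. By Lemma 2, there is an absolute $v_0>0$ with $\Psi_r(v_0)\ge v_0$ for all $r$. Lemma 6 then gives $D\ge c\tau$ once $d$ exceeds an absolute constant. For the remaining $d$, Theorem 1 gives $D\ge D(r+1,r)\ge4/(r+1)^3\ge c\tau$. It remains to prove (9), which supplies the first assertion for large $\tau$. Put $\ell=\log\tau$.

*Lower bound.* We may assume that $\tau$ is large. Take $v=\ell/\tau$, so that $(d-1)v\ge r^3\ell/2$. Since $2r^2(r+8)\le10r^3$, Lemmas 2 and 6 give
$$
D\ge\frac{\ell-2\log\ell-C}{1+20/\ell}\ge\ell-2\log\ell-C.
$$

*Upper bound.* Put $G(x)=xF(x)$ and $t_0=600a/r^3$. We claim that
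$$
|L_G(t)|\le\frac{t_0}{2t}\int\frac{|G(x)|}{x+t}\,dx\qquad(t\ge t_0). \tag{10}
$$
For $r\ge3$, put $h_1=a/(2(r-1)^3)$, so that $328h_1\le t_0$. Lemma 1 shows that $G(h_1\,\cdot)$ is $(r-1)$-admissible. Lemma 4 and (2) then give (10), since $82h_1/(t-h_1)\le t_0/(2t)$. For $r=2$, the function $G$ has integral zero and vanishes beyond $2a$. In this case (10) follows from $L_G(t)=-\int xG(x)/(t(x+t))\,dx$.

Define
$$
\alpha_P(t)=\sum_i\int_0^{p_i}\frac x{x+t}\,dx\in[0,1],
$$
and define $\alpha_Q$ similarly. Each $\alpha(t)$ is decreasing, while $t\alpha(t)$ is increasing. We have
$$
tL_F(t)=-L_G(t)=\alpha_Q(t)-\alpha_P(t),\qquad\int\frac{|G(x)|}{x+t}\,dx\le\alpha_P(t)+\alpha_Q(t).
$$
Let $\delta=\alpha_P(t_0)$. From (10) we obtain $\alpha_Q(t_0)\le3\delta$ and $\int_{t_0}^\infty|L_F|\le1$.

An entry $z$ contributes at least $z^2/(2(z+t_0))$ to $\alpha(t_0)$. Apply Cauchy–Schwarz to the $2r+1$ entries in Lemma 1(2). This gives
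$$
4\delta\ge\frac{(2a)^2}{2(2a+(2r+1)t_0)}\ge ca.
$$
Since $m/r^3\le2\tau$, it follows that $M:=mt_0\le C\delta\tau$.

Concavity gives $L_F(t)\le m\log(1+1/(mt))$, whose integral over $(0,1/m)$ is $2\log2$. Thus $D\le C$ if $M\le1$. If $M>1$, then
$$
D\le C+\int_{1/m}^{t_0}\bigl(\min(1,3\delta t_0/t)-\delta\bigr)\frac{dt}t\le C+\log^+(3\delta M)-\delta\log M.
$$
Again $D\le C$ if $3\delta M\le1$. In both of these cases we are done, because $\ell-2\log\ell>0$. In the remaining case,
$$
D\le C+\log\delta+(1-\delta)\log(C\delta\tau)\le C+\ell+2\log\delta-\delta\ell\le C+\ell-2\log\ell.\qquad∎
$$

### 5.3. The Limit Profile

We can now state the main result. With $\Psi$ as in Lemma 7, define
$$
\Phi(\tau)=\sup_{0\le v<\infty}\frac{\Psi(v)}{v+2/\tau},\qquad\tau>0.
$$

**Theorem 3 (Sharp asymptotics of the entropy gap).** *As $m-r\to\infty$, uniformly in $r\ge2$,*
$$
D(m,r)=(1+o(1))\,\Phi\Bigl(\frac{m-r}{r^3}\Bigr).
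$$
*The function $\Phi$ is a continuous, strictly increasing bijection of $(0,\infty)$. It satisfies*
$$
\Phi(\tau)\sim4\beta\tau\quad(\tau\to0),\qquad\Phi(\tau)=\log\tau-2\log\log\tau+O(1)\quad(\tau\to\infty).
$$

*Proof.* For $\tau\ge0$, put $\Gamma(\tau)=\sup_{v<\infty}\Psi(v)/(2+\tau v)$, so that $\Phi(\tau)=\tau\Gamma(\tau)$. By Lemma 2, $\Gamma$ is positive. Since $\Gamma$ is nonincreasing and $\Phi$ is nondecreasing, both are continuous on $(0,\infty)$. Exchanging suprema and using Lemma 7 gives $\Gamma(0+)=\Gamma(0)=4\beta$. Because $\Psi$ is bounded, the supremum defining any given $\Phi(\tau)$ can be restricted to a bounded range of $v$. This shows that $\Phi$ is strictly increasing.

Consider a sequence with $d\to\infty$ and $\tau\to\tau_0<\infty$. Then $r\to\infty$. For each fixed $v$, Lemma 6 gives $\liminf D/\tau\ge\Psi(v)/(2+\tau_0v)$. Hence $\liminf D/\tau\ge\Gamma(\tau_0)$.

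For the reverse inequality, use $f$, $a$ and $h$ from (8). Pad the lists $A,B$ of Lemma 1 with zeros to length $d$. Let $X$ and $Y$ be uniformly chosen entries of $A/h$ and $B/h$. Then
$$
\|f-f_{X,Y}\|_\infty\le\frac1d,\qquad\tfrac12\mathbb E(X+Y)\le v:=\frac{2(1-a)}{\tau a},\qquad\frac D\tau=\frac{\mathcal H(f)}{2+\tau v}.
$$
Take any subsequence along which $v\to v_0\in[0,\infty]$. By Lemma 7, the upper limit of $D/\tau$ along it is at most

- $\Psi(v_0)/(2+\tau_0v_0)$, if $v_0<\infty$;
- $0$, if $v_0=\infty$ and $\tau_0>0$;
- $\Psi(\infty)/2=4\beta$, if $v_0=\infty$ and $\tau_0=0$.

Each bound is at most $\Gamma(\tau_0)$. Thus $D/\tau\to\Gamma(\tau_0)$, and $D/\Phi(\tau)\to1$ by continuity of $\Gamma$.

Now fix $\tau_0\ge3$, take $d=\lceil\tau_0r^3\rceil$, and let $r\to\infty$ in (9). This gives
$$
|\Phi(\tau_0)-\log\tau_0+2\log\log\tau_0|\le C.
$$
Together with (9), it shows that $D/\Phi(\tau)\to1$ also when $\tau\to\infty$. Every sequence with $d\to\infty$ has a subsequence of one of the two types considered, which proves uniformity. ∎

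**Corollary 1 (Number of collision orders required).** *Fix $\varepsilon>0$. Let $r_\varepsilon(m)$ be the least $r\ge2$ such that some function of $C_2(P),\ldots,C_r(P)$ is within $\varepsilon$ of $H(P)$ for every $P$ on $m$ symbols. Then*
$$
r_\varepsilon(m)\sim\Bigl(\frac m{\Phi^{-1}(2\varepsilon)}\Bigr)^{1/3}\qquad(m\to\infty).
$$

*Proof.* Such a function exists exactly when $D(m,r)\le2\varepsilon$. If $r\sim(m/\tau_0)^{1/3}$, then $D(m,r)\to\Phi(\tau_0)$. Choose $\tau_0$ on either side of $\Phi^{-1}(2\varepsilon)$ and use monotonicity in $r$. ∎

### 5.4. Interpretation of the Limit Profile

The denominator $v+2/\tau$ records two uses of probability mass. In the units of Lemma 6, about $d$ entries create the entropy difference, and they have total mass $dv$. About $r$ further entries make the moments agree exactly, and they have total mass close to $2r^3$. Lemmas 1 and 4 show that this second cost cannot be reduced asymptotically. It arises because multiplicities are integers, and it is the reason that $m^{1/3}$ moments suffice where polynomial approximation calls for $\sqrt m$.

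## 6. Convergence of Rényi Extrapolation

We now turn from optimal approximations to the particular one proposed in [1]:
$$
\widetilde H_r(P)=\sum_{j=1}^r(-1)^{j-1}\binom rjH_{j+1}(P),\qquad H_k(P)=\frac{\log C_k(P)}{1-k}.
$$
It is exact when $P$ is uniform on its support. Otherwise, the entire function $C_s(P)=\sum_{p_i>0}p_i^s$ has zeros by Hadamard's factorization theorem. It has none when $\operatorname{Re}s$ is large, so
$$
\sigma(P)=\sup\{\operatorname{Re}s:C_s(P)=0\}
$$
is finite.

Raj et al. [12] studied these zeros as obstructions to continuing Rényi entropies, and showed that $\sigma(P)<1$ when $\max_ip_i>1/2$. The classical Nörlund–Rice method [13] converts the location of the zeros into an exact exponent.

**Theorem 4 (Exact interpolation-error exponent).** *If $P$ is not uniform on its support, then*
$$
\limsup_{r\to\infty}\frac{\log|H(P)-\widetilde H_r(P)|}{\log r}=\sigma(P)-1.
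$$

*Proof.* Put $\rho=\sigma(P)-1$ and $Z(z)=C_{1+z}(P)$. The function $g(z)=-z^{-1}\log Z(z)$, with the logarithm real on the real axis, is analytic for $\operatorname{Re}z>\rho$. The real part of $\log Z(z)-(1+z)\log\max_ip_i$ is bounded above there. Its Herglotz representation gives $g(z)=O(1+|z|^2)$ on each smaller half-plane.

Set $g(j)=H_{j+1}(P)$ at any remaining nonnegative integers, with $H_1=H$. The error is then
$$
e_r=H(P)-\widetilde H_r(P)=\sum_{j=0}^r(-1)^j\binom rjg(j).
$$

Fix a noninteger $\gamma>\rho$. Let $u$ be analytic and $O(1+|z|^2)$ on $\operatorname{Re}z\ge\gamma$, with arbitrary values at the integers $0\le j<\gamma$. We claim that
$$
\sum_{j=0}^r(-1)^j\binom rju(j)=O(r^\gamma). \tag{11}
$$
The terms with $j<\gamma$ satisfy this bound individually. For $r\ge3$, the residue theorem expresses the rest, up to sign, as
$$
\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma}u(z)B_r(z)\,dz,\qquad B_r(z)=\frac{r!}{\prod_{j=0}^r(j-z)}.
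$$
On this line, $|B_r(z)|\le|B_r(\gamma)|\prod_{j=0}^3|j-\gamma|/|j-z|$. Gauss's product formula shows that $|B_r(\gamma)|$ has order $r^\gamma$, and (11) follows. Taking $u=g$ proves the upper bound in the theorem.

For the lower bound, fix a noninteger $x>\gamma$ and take $u(z)=(g(z)-g(x))/(z-x)$. Newton's interpolation formula and (11) give
$$
\Bigl|g(x)-\sum_{k=0}^r(-1)^ke_k\binom xk\Bigr|=\frac1{|B_r(x)|}\Bigl|\sum_{j=0}^r(-1)^j\binom rju(j)\Bigr|=O(r^{\gamma-x})\to0.
$$
Suppose that $e_k=O(k^b)$ for some $b<\rho$. Since $\binom zk=O(k^{-\operatorname{Re}z-1})$ locally uniformly, the series $N(z)=\sum_k(-1)^ke_k\binom zk$ is analytic for $\operatorname{Re}z>b$. It agrees with $g$ at the points $x$ just considered. The identity theorem gives $Z(z)=e^{-zN(z)}$ throughout this half-plane, contradicting the definition of $\rho$. ∎

**Corollary 2 (Threshold at one half).** *If $\max_ip_i>1/2$, then $\widetilde H_r(P)\to H(P)$. For Lebesgue-almost every $P$ with $\max_ip_i<1/2$, the sequence $\widetilde H_r(P)$ is unbounded.*

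*Proof.* Let $p_1$ be the largest probability. If $p_1>1/2$, then $\sum_{i\ge2}(p_i/p_1)^s<1$ for some $s\in(0,1)$. Thus $\sigma(P)<1$, unless $P$ is a point mass, for which the approximation is exact.

Suppose that $p_1<1/2$. For almost every such $P$, the numbers $\log(p_1/p_i)$, $i\ge2$, are finite, positive and rationally independent. The function $1-\sum_{i\ge2}(p_i/p_1)^s$ then has a real zero $s_*>1$. By Kronecker's theorem, it is a locally uniform limit of vertical translates of $p_1^{-s}C_s(P)$. Hurwitz's theorem gives $\sigma(P)\ge s_*>1$. ∎

For example, $P=(0.4,0.3,0.3)$ has $\sigma(P)=\log2/\log(4/3)\approx2.41$. Its extrapolation error is unbounded, although on three symbols $C_2$ and $C_3$ already determine the entropy. The error of a particular extrapolation can therefore persist after non-identifiability has disappeared.

## 7. Discussion

The entropy left undetermined by $r$ collision moments is governed by the single parameter $(m-r)/r^3$. When this parameter is small, the moments nearly determine entropy, even though they do not identify it. When it is large, the ambiguity grows logarithmically. Theorem 3 describes the whole transition with its leading constant. The results concern only a vector of probabilities, so they apply equally to the von Neumann entropy of an $m$-dimensional state given the traces of its first $r$ powers.

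The results have three limitations. First, $\Phi$ is characterized variationally, and we have no closed form for it. Second, for fixed $m-r\ge2$ we determine the order of $D(m,r)$ but not its leading constant. Third, Theorem 4 does not decide convergence when $\sigma(P)=1$.

All moments here are exact population quantities. The lower bounds thus apply to any procedure based on these moments alone, however accurately they are measured. Determining the precision needed to attain the upper bounds is a natural next problem.
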